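# Nonnegative Contractions Are Free: Degree- and Width-Independent Generalization Bounds for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes margin bounds for graph convolutional networks (GCNs) grow with the stable ranks of the weight matrices and with the product of their spectral norms. We prove a bound that reduces both quantities. It has no dependence on node degree, graph size or width, and no logarithm of the sample size. Firstly, each hidden stable rank can be replaced by the squared Frobenius distance from the normalized weight matrix to the set of *all* entrywise nonnegative contractions. The nonnegative part may be chosen after training, at no cost. Secondly, each spectral norm can be replaced by a computable gain that is never larger, and whose product is exponentially smaller for wide Gaussian weights. We also show that contractions mark a sharp threshold: allowing nonnegative parts of any fixed norm above one makes the sample complexity exponential in depth. At norm $\sqrt2$, our upper and lower bounds agree up to a polynomial in depth.

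## 1 Introduction

A graph neural network applies the same weights at every node, so one model can classify graphs of any size. A basic question is how many training graphs such a model needs. The answer should depend on properties of the learned weights, and as little as possible on the size of the graphs or of the network. We study this question for GCNs (Kipf & Welling, 2016). Earlier work falls into the in-distribution (ID) and out-of-distribution (OOD) settings.

**ID Generalization Bounds.** Liao et al. (2020) extend the PAC-Bayes bound of Neyshabur et al. (2018) to $l$-layer GCNs. Their bound has a factor $d^{l-1}$, where $d-1$ is the maximum degree. Our starting point is *In-distribution and Out-of-distribution Generalization for Graph Neural Networks*, cited as [IO], whose main theorem lowers this factor to $d$. Ju et al. (2023) remove it for smooth activations, and Sun & Lin (2024) remove it for ReLU. All of these bounds grow with the width. Using a first-order expansion in the weights, Yi (2026) states a bound with the number of classes in place of the width. It retains the stable ranks and the spectral product.

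For networks without a graph, Golowich et al. (2018) remove the width at the price of a product of Frobenius norms. Theisen et al. (2019) instead use products of the entrywise absolute values of the weights. Shamir (2026) obtains a width-free sample complexity that is polynomial in the stable ranks and quartic in the inverse accuracy. He notes that his proof does not readily allow a nonzero reference matrix to be subtracted from the weights. Bartlett et al. (2017) and Daniely & Granot (2019) do allow reference matrices. Theirs must be fixed before training, and their bounds are not width-free under Frobenius constraints.

**OOD Generalization.** Yehudai et al. (2021) show that a network can fit small graphs and fail on large ones. For subgraphs sampled by random walks, [IO] studies test walks short enough that they are unlikely to cross between node labels.

**Our Contributions.** We prove one margin bound that holds simultaneously for all ways of splitting the trained weights as $W_i=N_i+V_i$. The bound charges $V_i$ its Frobenius norm. A nonnegative $N_i$ is charged only its spectral norm, even if it has full rank and depends on the data. With $N_i=0$, the bound improves the complexity term of [IO] for every network and is quadratic in the inverse margin. With nonzero $N_i$, it stays finite at infinite width on families whose stable ranks diverge. A lower bound shows that the cost of $N_i$ is necessary. We also record a consequence for size generalization.

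## 2 Background Information

We use the following notation.

- A sample is $z=(X,A,y)$, with node features $X\in\mathbb R^{n\times h_0}$, adjacency matrix $A$, and label $y\in[k]$, where $k\ge2$. The number of nodes $n$ may vary.
- We assume $\|X\|_F^2\le nB^2$. This holds if every node feature has norm at most $B$.
- $|v|$ is the Euclidean norm of a vector, and $\operatorname{abs}(N)$ is the entrywise absolute value of a matrix. The inequality $N\ge0$ is entrywise.
- The letter $c$ denotes positive absolute constants that may change between occurrences.

**Graph convolutional networks.** Let $\sigma$ be the ReLU and let $l\ge2$. A GCN with weights $W_i\in\mathbb R^{h_{i-1}\times h_i}$, where $h_l=k$, computes

$$Z_1=P_1XW_1,\qquad Z_i=P_i\,\sigma(Z_{i-1})W_i\quad(2\le i\le l),\qquad f_w(X,A)=\tfrac1n\mathbf 1^\top Z_l .$$

Each $P_i$ is a fixed function of the graph with $\|P_i\|_2\le1$. This includes the symmetrically normalized adjacency matrix and the identity. We assume that all $W_i\neq0$, since otherwise $f_w=0$. The stable rank of layer $i$ is $r_i=\|W_i\|_F^2/\|W_i\|_2^2$.

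**Margins.** The margin is $\operatorname{mar}_w(z)=f_w(X,A)[y]-\max_{j\ne y}f_w(X,A)[j]$. We write $L_{\mathcal D,\gamma}$ for the probability that $\operatorname{mar}_w\le\gamma$ under $\mathcal D$, and $L_{\mathcal S,\gamma}$ for its frequency on a sample $\mathcal S$.

**Layer gains.** Set $Q_l=I$, and for $i=l,\dots,1$ define

$$s_i=\|W_iQ_iW_i^\top\|_2^{1/2},\qquad Q_{i-1}=\big(2I-s_i^{-2}W_iQ_iW_i^\top\big)^{-1}. \tag{1}$$

Then $\frac12I\preceq Q_i\preceq I$, so

$$\|W_i\|_2/\sqrt2\;\le\; s_i\;\le\;\|W_i\|_2 .$$

We put $\Pi=\prod_is_i$. Recursion (1) is a backward form of the ECLipsE-Fast Lipschitz estimate of Xu & Sivaranjani (2024), which builds on Fazlyab et al. (2019).

**Splittings.** A *splitting* of $w$ is a choice of matrices with $W_i=N_i+V_i$ and $N_1=N_l=0$. Its complexity is

$$\mathcal C=\sum_{1\le j<i\le l}\rho_j\,\nu_{j+1}\cdots\nu_{i-1}\,\rho_i,\qquad\text{where}\quad \rho_i=\frac{\|V_i\|_F}{s_i},\quad \nu_i=\frac{\|\operatorname{abs}(N_i)\|_2}{s_i}.$$

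Empty products equal one. Let $\Lambda=\ln(el)$ if all $N_i\ge0$, and $\Lambda=l$ otherwise. Finally, set

$$\mathcal K^2=\Pi^2\big(\Lambda\,\mathcal C^2+\rho_l^2\ln k\big).$$

## 3 Improvement of the In-Distribution Bound

Our main result follows. It is proved in Appendix A.1.

**Theorem 3.1.** *Fix $l\ge2$ and $\delta\in(0,1)$, and let $\mathcal S$ consist of $m$ independent samples from $\mathcal D$. With probability at least $1-\delta$, the following holds simultaneously for all $l$-layer GCNs of all hidden widths, all splittings, and all $\gamma>0$:*

$$L_{\mathcal D,0}\le L_{\mathcal S,\gamma}+c\sqrt{\frac{B^2\mathcal K^2/\gamma^2+\ln(2/\delta)}{m}}. \tag{2}$$

For comparison, let $h=\max_ih_i$. Theorem 3.1 of [IO] gives

$$L_{\mathcal D,0}\le L_{\mathcal S,\gamma}+\mathcal O\left(\sqrt{\frac{B^2\,d\,l^2(h+\ln l)\prod_i\|W_i\|_2^2\,\sum_ir_i+\ln(m/\delta)}{\gamma^2m}}\right). \tag{3}$$

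Two choices of splitting make the difference explicit.

**Corollary 3.1.1.** *Suppose that $N_i\ge0$ and $t_i\ge\max\{\|W_i\|_2,\|N_i\|_2\}$ for all $i$. Let $\Delta=\sum_i\|W_i-N_i\|_F/t_i$. Then (2) holds with*

$$\mathcal K^2\le\Big(\prod_it_i^2\Big)\big(\Delta^4\ln(el)+\Delta^2\ln k\big).$$

In particular, take $t_i=\|W_i\|_2$. Each hidden layer then contributes to $\Delta$ only the Frobenius distance from $W_i/\|W_i\|_2$ to the convex set $\{N\ge0:\|N\|_2\le1\}$.

**Corollary 3.1.2.** *For every GCN, (2) holds with*

$$\mathcal K^2\le\min\Big\{4\Pi^2,\prod_i\|W_i\|_2^2\Big\}\Big[\ln(el)\Big(\sum_{i=2}^l\sqrt{r_{i-1}r_i}\Big)^2+r_l\ln k\Big].$$

*Proof of both corollaries.* The $(j,i)$ term of $\Pi\mathcal C$ has one factor per layer. The factors are $\|V_j\|_F$, $\|V_i\|_F$, the norms $\|\operatorname{abs}(N_p)\|_2$ for $j<p<i$, and $s_p$ for the remaining layers. Also $\Pi\rho_l=s_1\cdots s_{l-1}\|W_l\|_F$. Bounding every factor other than the Frobenius norms by $t_p$ gives the first corollary. For the second, take all $N_i=0$, so that only terms with $j=i-1$ remain. Then use either $s_p\le\|W_p\|_2$ or $\rho_p^2\le2r_p$. $\square$

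Since $r_i\le h$, the bracket in Corollary 3.1.2 is at most $2l\ln(el)\,h\sum_ir_i$. Thus, for every network, our complexity term is smaller than that of (3) by a factor of at least $dl/(2\ln(el))$.

The proof never encodes $N_i$. It samples a few neurons to estimate the effect of each $V_i$, and describes those neurons as functions on the data. They lie in a set of small Gaussian width that is known without knowing any $N_i$. Talagrand's convex hull theorem then gives each of them a short unbiased description.

Unbiased descriptions come from Daniely & Granot (2019). Importance sampling of neurons, with errors adding in squares across layers, appears in Shamir (2026). Our Gaussian width estimate uses the exponential-moment argument of Golowich et al. (2018).

The next theorem shows that the condition $\|N_i\|_2\le t_i$ in Corollary 3.1.1 cannot be relaxed by any constant factor. It is proved in Appendix A.2.

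**Theorem 3.2.** *Let $1<\nu\le\sqrt2$, let $a=(\nu+\sqrt{2-\nu^2})/2<1$, and let $l\ge5$. Take each $P_i$ to be the normalized adjacency matrix with self-loops. There is a distribution $\mathcal D$ with $B=1$ and $k=2$ with the following property. For every sample of size $m\le c\,a^{-2l}/l^2$ from its support, some $l$-layer GCN has*

$$L_{\mathcal S,\gamma}=0\quad\text{for }\gamma=c\,l^{-8},\qquad\text{and}\qquad L_{\mathcal D,0}\ge\tfrac12 .$$

*This GCN satisfies $\|W_i\|_2=1$ for $1<i<l$. It has a splitting with $N_i\ge0$, $\|N_i\|_2\le\nu$ and $\|V_i\|_F\le\sqrt2$ for all $i$.*

Consider the networks satisfying these norm constraints, at this margin. For $\nu=1$, Corollary 3.1.1 gives a sample complexity polynomial in $l$. For each fixed $\nu>1$, it is exponential. At $\nu=\sqrt2$, the lower bound is $c\,2^l/l^2$ and the upper bound is $2^l\,l^{O(1)}$.

## 4 A Consequence for Size Generalization

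**Size Generalization Assumptions.** Following [IO], consider a large connected graph with binary node labels and node features of norm at most $B$. A sample is the subgraph induced by a stationary random walk, labelled by the majority of its nodes. We do not assume regularity. Training walks make $M_0$ visits. Test walks make $M$ visits, where $M$ is any multiple of $M_0$.

We assume that the test walk is available, and use a different predictor from [IO]. We cut the walk into windows of $M_0$ visits, apply $f_w$ to the subgraph induced by each window, and take a majority vote.

Let $\phi$ be the fraction of edges whose endpoints have different labels. Let $\operatorname{tie}_\theta$ be the probability that at most a fraction $\frac12+\theta$ of the test visits carry the label of the test subgraph. Write $\mathcal A$ for the last term of (2).

**Theorem 4.1.** *With probability at least $1-\delta$, for all $w$, $\gamma$, $M$ and $0<\theta<\frac12$, the error probability of the vote is at most*

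$$\operatorname{tie}_\theta+\frac{L_{\mathcal S,\gamma}+\mathcal A+(M_0-1)\phi}{\theta}.$$

*Proof.* Call a window bad if it contains both labels or is misclassified. By stationarity, every window has the training distribution, and every step follows a uniformly random edge. By Theorem 3.1, a window is therefore bad with probability at most $p=L_{\mathcal S,\gamma}+\mathcal A+(M_0-1)\phi$. By Markov's inequality, the fraction of bad windows exceeds $\theta$ with probability at most $p/\theta$.

A window that is not bad votes wrongly only if all its visits carry the wrong label. Outside the tie event, such windows form a fraction below $\frac12-\theta$. If neither exceptional event occurs, fewer than half of the votes are wrong. $\square$

## 5 Comparison of the Bounds

### 5.1 Effect of the Splitting

Let $B=1$, fix $k$, and let $W_1,W_l$ have unit spectral norm and bounded stable rank. Consider three families of $h\times h$ hidden layers. In the last two, $N_i$ is the average of two arbitrary learned permutation matrices, so $\|N_i\|_2=1$ and $\|N_i\|_F^2\ge h/2$.

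- **(a)** $\|W_i\|_2=1$ and $r_i=r$.
- **(b)** $W_i=N_i(I-2u_iu_i^\top)$, where $u_i$ is a unit vector.
- **(c)** $W_i=N_i+V_i$, where $\|V_i\|_F\le1/l$.

The table gives $\gamma^2$ times the sample size that each bound requires for a constant gap. Logarithms are omitted from the earlier bounds only.

| Bound | (a) | (b) | (c) |
|---|---|---|---|
| [IO] | $dl^3hr$ | $dl^3h^2$ | $dl^3h^2$ |
| Sun & Lin (2024) | $l^3hr$ | $l^3h^2$ | $l^3h^2$ |
| Yi (2026), as stated, on regular graphs | $l^3r$ | $l^3h$ | $l^3h$ |
| Shamir (2026), without a graph | $lr^2/\gamma^2$ | $lh^2/\gamma^2$ | $lh^2/\gamma^2$ |
| Theorem 3.1 | $l^2r^2\ln l$ | $l^4\ln l$ | $\ln l$ |

Multiplying the norms of the absolute weight matrices does not recover column (b). For a constant vector $u_i$, the norm $\|\operatorname{abs}(W_i)\|_2$ tends to $3$ as $h\to\infty$.

### 5.2 Effect of the Gains

Fix $l\ge4$ and the outer layers. Let $W_2,\dots,W_{l-1}$ have independent $\mathcal N(0,1/h)$ entries. As $h\to\infty$, we have $\|W_i\|_2\to2$ and $\|W_i\|_F^2/h\to1$ in probability.

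For $2\le i\le l-2$, the inequality $(2-x)^{-1}\le(1+x)/2$ on $[0,1]$ gives

$$\operatorname{tr}Q_i\le h/2+r_{i+1}=(3/4+o(1))h .$$

The matrix $Q_i$ is independent of $W_i$. The Chevet–Gordon inequality gives $\mathbb E[\|W_iQ_i^{1/2}\|_2\mid Q_i]\le1+\sqrt{\operatorname{tr}Q_i/h}$. By Gaussian concentration, $s_i\le1+\sqrt3/2+o(1)$. Hence, with probability tending to one,

$$\Pi^2\le0.88^{\,l-3}\prod_i\|W_i\|_2^2 .$$

On these weights, Corollary 3.1.2 gains a factor exponential in depth over the spectral product, which appears in every earlier bound in the table.

## 6 Discussion

Theorem 3.1 removes the degree, the width and the logarithm of the sample size from (3). It also lowers both the spectral and the Frobenius terms. Theorem 3.2 identifies the norm at which learned nonnegative parts stop being free.

Some limitations remain. The absolute constant is not computed, so our comparisons concern orders of growth. We do not show that the fourth power of $\Delta$ is optimal. Our bound also does not dominate the expressions of Yi and Shamir in every regime. In column (a), the former can be smaller when $r\gtrsim l$, and the latter when $\gamma^{-2}\lesssim l$, up to logarithms. Shamir's result also covers general Lipschitz activations, whereas we use the homogeneity of the ReLU.

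## References

- [IO] In-distribution and Out-of-distribution Generalization for Graph Neural Networks. Manuscript.
- Bartlett, Foster, Telgarsky (2017). Spectrally-normalized margin bounds for neural networks. NeurIPS.
- Daniely, Granot (2019). Generalization bounds for neural networks via approximate description length. NeurIPS.
- Fazlyab, Robey, Hassani, Morari, Pappas (2019). Efficient and accurate estimation of Lipschitz constants for deep neural networks. arXiv:1906.04893.
- Golowich, Rakhlin, Shamir (2018). Size-independent sample complexity of neural networks. COLT.
- Ju, Li, Sharma, Zhang (2023). Generalization in graph neural networks: improved PAC-Bayesian bounds on graph diffusion. AISTATS.
- Kipf, Welling (2016). Semi-supervised classification with graph convolutional networks. arXiv:1609.02907.
- Ledoux, Talagrand (1991). *Probability in Banach Spaces.* Springer.
- Liao, Urtasun, Zemel (2020). A PAC-Bayesian approach to generalization bounds for graph neural networks. arXiv:2012.07690.
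- Mendelson, Vershynin (2002). Entropy, dimension and the Elton–Pajor theorem. arXiv:math/0201048.
- Neyshabur, Bhojanapalli, Srebro (2018). A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. ICLR.
- Shamir (2026). A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890.
- Sun, Lin (2024). PAC-Bayesian adversarially robust generalization bounds for graph neural network. arXiv:2402.04038.
- Talagrand (2005). *The Generic Chaining.* Springer.
- Theisen, Klusowski, Wang, Keskar, Xiong, Socher (2019). Global capacity measures for deep ReLU networks via path sampling. arXiv:1910.10245.
- Xu, Sivaranjani (2024). ECLipsE: efficient compositional Lipschitz constant estimation for deep neural networks. arXiv:2404.04375.
- Yehudai, Fetaya, Meirom, Chechik, Maron (2021). From local structures to size generalization in graph neural networks. ICML.
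- Yi (2026). Topology-aware PAC-Bayesian generalization analysis for graph neural networks. arXiv:2604.10553.
- Zou (2026). The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946.

# A Mathematical Proofs

## A.1 Proof of Theorem 3.1

Let $\mathcal W_R$ be the set of $l$-layer GCNs, of any hidden widths, that have a splitting with $B\mathcal K\le R$. The main step constructs a prior and posteriors on margin values.

**Theorem A.1.** *Fix labelled graphs $z_1,\dots,z_D$ and $\epsilon>0$. There is a distribution $\pi$ on $\mathbb R^D$ such that every $w\in\mathcal W_R$ has a distribution $\pi_w$ with*

$$\mathrm{KL}(\pi_w\|\pi)\le c\Big(1+\frac{R^2}{\epsilon^2}\Big),\qquad \mathbb E_{x\sim\pi_w}\frac1D\sum_{t=1}^D\big(x_t-\operatorname{mar}_w(z_t)\big)^2\le\epsilon^2 .$$

We prove this in A.1.1–A.1.5 and deduce Theorem 3.1 in A.1.6.

### A.1.1 Normalization

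Let $\mathbb H$ be the space of real functions on the nodes of the $D$ graphs. If graph $t$ has $n_t$ nodes, the norm is

$$\|u\|^2=\frac1D\sum_{t=1}^D\frac1{n_t}\sum_{v=1}^{n_t}u(t,v)^2 .$$

Each $P_i$ is a contraction on $\mathbb H$. A layer $Z$ is a tuple of columns $Z^j\in\mathbb H$. We write $\|Z\|^2=\sum_j\|Z^j\|^2$ and $\|Z\|_{(i)}=\|ZQ_i^{1/2}\|$, so that $\frac12\|Z\|^2\le\|Z\|_{(i)}^2\le\|Z\|^2$.

Divide $X$ by $B$, and divide $W_i,N_i,V_i$ by $s_i$. This divides the output by $B\Pi$ and leaves $Q_i,\rho_i,\nu_i$ unchanged. We now have $\|X\|\le1$ and all $s_i=1$.

**Lemma A.1.1.** *The map $F_i(Z)=P_i\sigma(Z)W_i$ satisfies $\|F_i(Z)-F_i(Z')\|_{(i)}\le\|Z-Z'\|_{(i-1)}$. Moreover, $\|Z_i\|_{(i)}\le1$ for all $i$.*

*Proof.* For row vectors $z,z'$, put $v=z-z'$ and $u=\sigma(z)-\sigma(z')$. The slopes of $\sigma$ lie in $[0,1]$, so $|u|^2\le\langle u,v\rangle$. With $S=W_iQ_iW_i^\top$, completing the square gives

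$$uSu^\top\le2\langle u,v\rangle-u(2I-S)u^\top\le v(2I-S)^{-1}v^\top=vQ_{i-1}v^\top .$$

Average over nodes and use that $P_i$ is a contraction. The second claim follows from $\|Z_1\|_{(1)}\le\|X\|s_1\le1$ and $F_i(0)=0$. $\square$

For $j\le i<l$, define $\nu_{j,i}=\nu_{j+1}\cdots\nu_i$ and $a_i=\sum_{j\le i}\nu_{j,i}\rho_j$. Then $a_1=\rho_1\ge1$ and $a_i=\nu_ia_{i-1}+\rho_i$. Also $\nu_i+\rho_i\ge\|W_i\|_2\ge1$. It follows that

$$a_i\ge1,\qquad \nu_{j,i}\le\nu_{j,i}a_j\le a_i,\qquad \mathcal C=\sum_{i=2}^la_{i-1}\rho_i. \tag{4}$$

### A.1.2 Sets That Contain Every Neuron

Let $g$ be a standard Gaussian vector in $\mathbb H$. The Gaussian width of $T\subset\mathbb H$ is $\omega(T)=\mathbb E\sup_{t\in T}\langle g,t\rangle$.

For a tuple $\Psi=(\psi_1,\dots,\psi_K)$, let $\bar\Psi=\Psi/\|\Psi\|$, with $\bar\Psi=0$ if $\Psi=0$. Let $\mathcal E(\Psi)=\{\bar\Psi u:|u|\le1\}$, and let $\mathcal E=\{0\}$ for the empty tuple. Given tuples $\Psi_1,\Psi_2,\dots$, define

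$$T_0=\{0\},\qquad T_i=\sigma\Big(P_i\operatorname{conv}\big(T_{i-1}\cup\mathcal E(\Psi_i)\big)\Big). \tag{5}$$

If some $N_j$ has a negative entry, we also include $-T_{i-1}$ in each union. We call this the signed case. In both cases $T_i$ is bounded, contains $0$, and satisfies $\theta T_i\subset T_i$ for $0\le\theta\le1$.

**Lemma A.1.2.** *For any tuples and any $i\le l$, we have $\omega(T_i)\le3\sqrt\Lambda$.*

*Proof.* Fix $\lambda>0$ and put $\mathcal M(T)=\mathbb E\exp(\lambda\sup_{t\in T}\langle g,t\rangle)$. This quantity is subadditive over unions, and is unchanged by taking convex hulls or negating $T$. We need three further facts.

First, $\mathcal M(P_iT)\le\mathcal M(T)$. Indeed, $g$ has the law of $P_i^*g+(I-P_i^*P_i)^{1/2}g'$ for an independent copy $g'$, and Jensen's inequality removes the second summand.

Second, $\mathcal M(\sigma(T))\le\mathcal M(T)$. For random signs $\varepsilon_v$ and convex increasing $G$, inequality (4.20) of Ledoux & Talagrand (1991) gives

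$$\mathbb E\,G\Big(\sup_t\sum_v\varepsilon_v\sigma(t_v)\Big)\le\mathbb E\,G\Big(\sup_t\sum_v\varepsilon_vt_v\Big).$$

Apply it conditionally on the absolute values of the coordinates of $g$. These, and the node weights, can be moved inside $\sigma$ by homogeneity.

Third, $\sup_{t\in\mathcal E(\Psi)}\langle g,t\rangle$ is a $1$-Lipschitz function of $g$ with second moment at most one. Gaussian concentration gives $\mathcal M(\mathcal E(\Psi))\le e^{\lambda+\lambda^2/2}$.

Since $T_0\subset\mathcal E(\Psi_1)$, induction gives $\mathcal M(T_i)\le i\,e^{\lambda+\lambda^2/2}$. In the signed case, $i$ is replaced by $2^i-1$. Either way, Jensen's inequality yields $\omega(T_i)\le1+\lambda/2+\Lambda/\lambda$. Take $\lambda=\sqrt{2\Lambda}$. $\square$

### A.1.3 An Unbiased Code for One Neuron

**Theorem A.2** (Talagrand, 2005, Theorem 2.1.8). *Let $T$ be a bounded subset of a finite-dimensional Hilbert space, with $0\in T$. There are vectors $x_1,x_2,\dots$ such that $\|x_j\|^2\log_2(j+1)\le c\,\omega(T)^2$ and $T\subset\operatorname{conv}\{0,x_1,x_2,\dots\}$.*

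The theorem is usually stated for countable $T$. In finite dimension this convex hull is compact, so it suffices to apply it to a dense subset.

**Lemma A.2.1.** *There is a fixed prefix-free set of binary words, and a decoding map depending only on $T$, with the following property. For each $t\in T$ and each integer $J\ge1$, there is a random word of expected length at most $4J$ whose decoding $\psi$ satisfies*

$$\mathbb E\psi=t,\qquad\mathbb E\|\psi-t\|^2\le c\,\omega(T)^2/J .$$

*Proof.* Write $t=\sum_{j\ge1}\lambda_jx_j$ with $\lambda_j\ge0$ and $\sum_j\lambda_j\le1$. Put $b_j=\log_2(j+1)$ and $x_0=0$. Draw $J$ independent indices. Each equals $j\ge1$ with probability $\lambda_j/b_j$, and equals $0$ otherwise. Let $\psi$ be the average of the corresponding vectors $b_jx_j$.

Then $\mathbb E\psi=t$, and the variance is at most $J^{-1}\sum_j\lambda_jb_j\|x_j\|^2\le c\,\omega(T)^2/J$.

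Encode $J$ in unary, using $J$ bits. Encode each index $j$ by the Elias gamma code of $j+1$. This takes at most $2b_j+1$ bits, hence at most three bits per index in expectation. $\square$

By Lemma A.1.2, the variance for any set $T_i$ is at most $c_0\Lambda/J$, for an absolute constant $c_0$.

### A.1.4 A Random Approximation of the Network

Fix $0<\eta\le1$. For $2\le i\le l$, set

$$\kappa_i=\frac{20\,\rho_i\,\mathcal C}{a_{i-1}\eta^2}.$$

We interpret $\rho_i^2/\kappa_i$ as zero when $\rho_i=0$. By (4),

$$\sum_{i=2}^l\frac{20\rho_i^2}{\kappa_i}=\eta^2,\qquad\sum_{i=2}^l\kappa_ia_{i-1}^2=\frac{20\,\mathcal C^2}{\eta^2}. \tag{6}$$

We construct random tuples $\Psi_i$, approximate layers $\tilde Z_i$, and nonnegative vectors $\alpha_i$. With $\tilde H_i=\sigma(\tilde Z_i)$, they will satisfy

$$\tilde H_i^j\in\alpha_{i,j}T_i\quad\text{for every neuron }j. \tag{7}$$

Start with $\Psi_1=X$ and $\tilde Z_1=Z_1$, and let $\alpha_{1,j}$ be the norm of column $j$ of $W_1$. Then (7) holds because $\|X\|\le1$, and $|\alpha_1|=\rho_1$.

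**Stage $i\ge2$.** Write $b=|\alpha_{i-1}|$, and let $v_j$ be row $j$ of $V_i$. If $b=0$ or $\rho_i=0$, then $\tilde H_{i-1}V_i=0$, and we take $K=0$. Otherwise, proceed as follows.

1. Draw $K$ from the Poisson distribution with mean $\kappa_i$. Draw independent neurons $j_1,\dots,j_K$ with probabilities
$$p_j=\frac{\alpha_{i-1,j}^2}{2b^2}+\frac{|v_j|^2}{2\rho_i^2}.$$
2. By (7), the vector $\tilde H_{i-1}^{j_q}/(b\sqrt{2p_{j_q}})$ belongs to $T_{i-1}$. Encode it by Lemma A.2.1 with $J=\lceil c_0\Lambda b^2\rceil$, independently for each $q$. Let $\psi_q$ be the decoding.
3. Define the row vectors $u_q=\dfrac{\sqrt2\,b}{\kappa_i\sqrt{p_{j_q}}}\,v_{j_q}$.

Set $\Psi_i=(\psi_1,\dots,\psi_K)$, and let $U_i$ be the matrix with rows $\|\Psi_i\|u_q$. Define

$$Y_i=\sum_q\psi_qu_q=\bar\Psi_iU_i,\qquad\tilde Z_i=P_i\big(\tilde H_{i-1}N_i+Y_i\big).$$

Writing $U_i^j$ for column $j$ of $U_i$, put

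$$\alpha_{i,j}=\sum_{j'}\alpha_{i-1,j'}\,|N_i[j',j]|+|U_i^j| .$$

Column $j$ of $\tilde H_{i-1}N_i+Y_i$ lies in $\alpha_{i,j}$ times the convex hull in (5). By homogeneity, (7) holds at stage $i$. With $\zeta_i=\|U_i\|_F$, we also have

$$|\alpha_i|\le\nu_i|\alpha_{i-1}|+\zeta_i. \tag{8}$$

**Claim A.1.** *For $2\le i\le l$,*

$$\mathbb E\|\tilde Z_i-Z_i\|_{(i)}^2\le\eta^2,\qquad\mathbb E\zeta_i^2\le20\rho_i^2+20\rho_i^2/\kappa_i .$$

*For $1\le i<l$, we have $\mathbb E|\alpha_i|^2\le82a_i^2$.*

*Proof.* Let $\mathbb E_i$ denote expectation conditional on the stages before $i$. Put $\beta_i^2=1+\|\tilde Z_{i-1}\|_{(i-1)}^2$. Assume $b,\rho_i>0$, since otherwise the estimates for $Y_i$ and $\zeta_i$ below are trivial. The choices of $p_j$ and $J$ give

$$\mathbb E_i[\psi_qu_q]=\frac{\tilde H_{i-1}V_i}{\kappa_i},\qquad |u_q|^2\le\frac{4b^2\rho_i^2}{\kappa_i^2},\qquad\mathbb E_i\|\psi_q\|^2\le\frac{\|\tilde H_{i-1}\|^2}{2b^2}+\frac1{b^2}\le\frac{\beta_i^2}{b^2}. \tag{9}$$

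The mean and variance formulas for a compound Poisson sum then give

$$\mathbb E_iY_i=\tilde H_{i-1}V_i,\qquad\mathbb E_i\|Y_i-\mathbb E_iY_i\|^2=\kappa_i\,\mathbb E_i\|\psi_1u_1\|^2\le4\rho_i^2\beta_i^2/\kappa_i .$$

In particular, $\mathbb E_i\tilde Z_i=F_i(\tilde Z_{i-1})$. Let $e_i=\mathbb E\|\tilde Z_i-Z_i\|_{(i)}^2$. The bias–variance decomposition and Lemma A.1.1 yield

$$e_i\le e_{i-1}+4\rho_i^2\,\mathbb E\beta_i^2/\kappa_i .$$

If $e_{i-1}\le1$, then $\mathbb E\beta_i^2\le1+(1+1)^2=5$. Starting from $e_1=0$, induction gives $e_i\le\sum_{j=2}^i20\rho_j^2/\kappa_j\le\eta^2$ by (6). Hence $\mathbb E\beta_i^2\le5$ at every stage.

Next, $\zeta_i^2=\sum_q\|\psi_q\|^2\cdot\sum_q|u_q|^2$. By (9), $\mathbb E_i[\zeta_i^2\mid K]\le4\rho_i^2\beta_i^2K^2/\kappa_i^2$. Therefore

$$\mathbb E_i\zeta_i\le2\rho_i\beta_i,\qquad\mathbb E\zeta_i^2\le20\rho_i^2+20\rho_i^2/\kappa_i .$$

Finally, unroll (8):

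$$|\alpha_i|\le\Big[\nu_{1,i}\rho_1+\sum_{j=2}^i\nu_{j,i}\,\mathbb E_j\zeta_j\Big]+\sum_{j=2}^i\nu_{j,i}(\zeta_j-\mathbb E_j\zeta_j).$$

By the triangle inequality, the bracket has $L^2$ norm at most $\sqrt{20}\,a_i$. The last sum consists of martingale differences. By (4) and (6), its second moment is at most

$$\sum_{j=2}^i\nu_{j,i}^2\,\mathbb E\zeta_j^2\le20a_i^2+a_i^2\eta^2\le21a_i^2 .$$

The claim follows because $(\sqrt{20}+\sqrt{21})^2\le82$. $\square$

### A.1.5 The Prior and the Posterior

*Proof of Theorem A.1.* We form a message as follows. Its first bit says whether we are in the signed case. For each sampled neuron, in order, append a bit $1$, the stage index, and the word from step 2. End with a bit $0$.

The possible messages form a prefix-free set. By Claim A.1, (4) and (6), the expected length is at most

$$2+\sum_{i=2}^l\kappa_i\Big(1+\lceil\log_2l\rceil+4\big(82c_0\Lambda a_{i-1}^2+1\big)\Big)\le2+\frac{c\Lambda\mathcal C^2}{\eta^2}. \tag{10}$$

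Given the $D$ graphs, the message determines every $\Psi_i$ without reference to the weights. Indeed, $\Psi_1=X$ is known. The tuples $\Psi_1,\dots,\Psi_{i-1}$ determine $T_{i-1}$ through (5), and hence determine the decoding map for stage $i$.

Let $\varphi_t$ be the average of the rows of $P_l\bar\Psi_l$ over graph $t$. These row vectors are determined by the message, and $D^{-1}\sum_t|\varphi_t|^2\le1$. Since $N_l=0$, the average of the rows of $\tilde Z_l$ over graph $t$ is $\varphi_tU_l$.

Put $\tau^2=\epsilon^2/\ln k$. To draw from the prior $\pi$, choose a message with probability proportional to $2^{-\text{length}}$. Then choose a matrix $U$ of the appropriate size with independent $\mathcal N(0,\tau^2)$ entries. Output the margins of the score vectors $\varphi_tU$ at the labels $y_t$. By Kraft's inequality, each message has probability at least $2^{-\text{length}}$.

Suppose first that $\epsilon\le B\Pi$. To draw from $\pi_w$, run A.1.4 with $\eta=\epsilon/(B\Pi)$ and use its message. Take $U=B\Pi\,U_l+\tau G$, where $G$ has independent standard Gaussian entries.

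Claim A.1 and (6) give $\mathbb E\zeta_l^2\le20\rho_l^2+1\le21\rho_l^2$. By convexity of the KL divergence, data processing and (10),

$$\mathrm{KL}(\pi_w\|\pi)\le\mathbb E[\text{length}]+\frac{B^2\Pi^2\,\mathbb E\zeta_l^2}{2\tau^2}\le2+\frac{cB^2\Pi^2(\Lambda\mathcal C^2+\rho_l^2\ln k)}{\epsilon^2}\le2+\frac{cR^2}{\epsilon^2}.$$

By Claim A.1 and Jensen's inequality, the scores $B\Pi\,\varphi_tU_l$ have mean squared Euclidean error at most $\epsilon^2$ relative to the original network. The Gaussian term satisfies

$$\mathbb E\|\tau\varphi_tG\|_\infty^2\le c\,\tau^2|\varphi_t|^2\ln k=c\,\epsilon^2|\varphi_t|^2 .$$

The margin is $2$-Lipschitz in the maximum norm, so its mean squared error is at most $c\epsilon^2$.

If $\epsilon>B\Pi$, use a message with no neurons, which outputs zero. Its KL cost is constant, and its mean squared error is at most $4\epsilon^2$ by Lemma A.1.1. Rescaling $\epsilon$ by an absolute constant finishes the proof. $\square$

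### A.1.6 From the KL Bound to Generalization

A class *$\epsilon$-shatters* $z_1,\dots,z_D$ if there are thresholds $\vartheta_t$ such that, for every $\xi\in\{\pm1\}^D$, some member $g$ satisfies $\xi_t(g(z_t)-\vartheta_t)\ge\epsilon$ for all $t$. The largest such $D$ is denoted $\operatorname{fat}_\epsilon$.

**Claim A.2.** *The margin functions of $\mathcal W_R$ satisfy $\operatorname{fat}_\epsilon\le c(1+R^2/\epsilon^2)$.*

*Proof.* Apply Theorem A.1 to a shattered set, with accuracy $\epsilon/2$, and let $I$ be the resulting bound on the KL divergence. Let $w(\xi)$ realize the pattern $\xi$. Put $S_\xi(x)=\sum_t\xi_t\operatorname{sign}(x_t-\vartheta_t)$.

By Markov's inequality, the expected fraction of wrong signs under $\pi_{w(\xi)}$ is at most $1/4$. Hence $\mathbb E_{\pi_{w(\xi)}}S_\xi\ge D/2$. The Donsker–Varadhan inequality gives

$$D/4\le I+\ln\mathbb E_\pi e^{S_\xi/2}.$$

Average over uniform $\xi$ and apply Jensen's inequality. The last term becomes at most $D\ln\cosh(1/2)\le D/8$. Thus $D\le8I$. $\square$

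It remains to pass from shattering to margins without losing a logarithm. We claim no novelty for this step; see Zou (2026) for a stronger statement about partial concept classes. We derive what we need from the following result.

**Theorem A.3** (Mendelson & Vershynin, 2002, Corollary 2.5). *Let $n,p\ge2$, let $0<\beta<1$, and let $F\subset\{1,\dots,p\}^n$. Suppose that any two distinct members of $F$ differ by at least $2$ in at least $\beta n$ coordinates. Then $\ln|F|\le c\,v\ln^2(p/\beta)$. Here $v$ is the largest number of coordinates on which the projection of $F$ contains a product $\prod_t\{x_t,x_t'\}$ with all $|x_t-x_t'|\ge2$.*

**Lemma A.3.1.** *Let $\mathcal F$ be a class of $[0,1]$-valued functions with $\operatorname{fat}_\epsilon\le v/\epsilon^2$ for all $0<\epsilon\le1$, where $v\ge1$. With probability at least $1-\delta$, every $g\in\mathcal F$ satisfies*

$$\Pr_{\mathcal D}(g=0)\le\Pr_{\mathcal S}(g<1)+c\sqrt{(v+\ln(1/\delta))/m}.$$

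*Proof.* Fix $2m$ points $z_1,z_1',\dots,z_m,z_m'$. For $j\ge0$, put $\theta_j=2^{-j-1}$ and round the functions down to multiples of $\theta_j/8$. Choose a maximal family $F_j$ of rounded functions in which any two differ by at least two grid steps on at least a fraction $16^{-j-1}$ of the points.

A product as in Theorem A.3 gives a set that is $\theta_j/16$-shattered by $\mathcal F$. Hence $\ln|F_j|\le cv4^j(j+1)^2$. By maximality, each $g$ has some $g_j\in F_j$ with $|g-g_j|\le\theta_j/4$ outside a fraction $16^{-j-1}$ of the points.

Define binary functions $b_j$ on these points. Set $b_{-1}=0$ and $b_0=\mathbf 1[g_0\le\frac12]$. For $j\ge1$, set

$$b_j=\begin{cases}1&\text{if }g_j\le\theta_j,\\0&\text{if }g_j\ge1-\theta_j,\\b_{j-1}&\text{otherwise.}\end{cases}$$

For $j\ge1$, a change from $b_{j-1}$ to $b_j$ forces $|g_j-g_{j-1}|\ge\theta_j$. Outside the two exceptional sets, this difference is at most $3\theta_j/4$. So changes occur on at most a fraction $2\cdot16^{-j}$ of the points, and this bound is trivial for $j=0$. For large $j$ the exceptional sets are empty, and $b_j$ equals a function $b$ with $\mathbf 1[g=0]\le b\le\mathbf 1[g<1]$.

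The increment $b_j-b_{j-1}$ is determined by $g_0,\dots,g_j$. Massart's finite-class inequality therefore gives, for random signs $\varepsilon_t$,

$$\mathbb E\sup_g\frac1m\sum_t\varepsilon_t\big(b(z_t')-b(z_t)\big)\le c\sum_{j\ge0}\sqrt{\frac{v4^j(j+1)^2\,16^{-j}}m}\le c\sqrt{\frac vm}.$$

Now introduce an independent second sample and swap corresponding points at random. Since $\mathbf 1[g=0]\le b\le\mathbf 1[g<1]$, the last display bounds $\mathbb E\sup_g[\Pr_{\mathcal D}(g=0)-\Pr_{\mathcal S}(g<1)]$. McDiarmid's inequality completes the proof. $\square$

*Proof of Theorem 3.1.* For each integer $j\ge1$, clip the margin functions of $\mathcal W_{\sqrt j}$ to $[0,1]$. Clipping does not increase $\operatorname{fat}_\epsilon$. By Claim A.2, Lemma A.3.1 applies with $v=cj$. Use failure probability $2^{-j}\delta$ and take a union bound.

Given $w$, a splitting and $\gamma$, divide $W_l$ by $\gamma$. This divides both the margins and $\mathcal K$ by $\gamma$. The resulting network belongs to $\mathcal W_{\sqrt j}$ for $j=\lceil B^2\mathcal K^2/\gamma^2\rceil$, and the bound for this $j$ gives (2). $\square$

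## A.2 Proof of Theorem 3.2

### A.2.1 The Construction

Put $L=l-4$ and $b=\nu-a$, so that $a\ge b>0$ and $a^2+b^2=1$. Let $q$ be the largest positive integer with

$$400(q+1)^2\,2^q\le a^{-2L}. \tag{11}$$

If none exists, the theorem is vacuous for small enough $c$. Otherwise $q\le L$, and maximality gives $D:=2^q-1\ge c\,a^{-2l}/l^2$.

The inputs are one-node graphs with features $(t,1)$, where $t\in\{0,1\}^q\setminus\{0\}$. We rescale them at the end. Every input has label $1$, and $\mathcal D$ is uniform on the $D$ inputs. Let $Y$ be the set of inputs in the sample. We build a network with a positive margin on $Y$ and a negative margin elsewhere.

For a finite probability space $(\Omega,p)$, identify $L^2(\Omega)$ with Euclidean space through $u\mapsto(\sqrt{p(\omega)}\,u(\omega))_\omega$. This identification commutes with the ReLU. Operators that preserve nonnegativity become nonnegative matrices.

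Let $\Omega=\{0,1\}^q\times\{-1,0,\dots,q-1\}$, with the uniform measure. Put $\lambda_{-1}=1$, $\lambda_0=-3$, and $\lambda_j=4(-1)^{j+1}$ for $j\ge1$. Then $\sum_j\lambda_j\sigma(x-j)=(-1)^x$ for $x=0,\dots,q$. Define

$$\varphi_t(e,j)=\frac{\sigma(\langle e,t\rangle-j)}{q+1},\qquad\bar\varphi_t=\varphi_t-\mathbb E\varphi_t,\qquad\chi_t(e,j)=\frac{\lambda_j}4(-1)^{\langle e,t\rangle}.$$

All three functions are bounded by one in absolute value. With $\mu=1/(4(q+1)^2)$, orthogonality of characters gives

$$\mathbb E\chi_t=0,\qquad\mathbb E\chi_t\chi_{t'}=0\quad(t\ne t'),\qquad\mathbb E\bar\varphi_t\chi_{t'}=\mu\,\mathbf 1[t=t']. \tag{12}$$

Set $\theta=\mu^{3/2}/(100L)$. The layers are as follows.

**Layer 1** maps $(t,x_0)$ to $\big((\langle e,t\rangle-jx_0)/(q+1),\;x_0\big)\in L^2(\Omega)\oplus\mathbb R$. Its Frobenius norm is at most $\sqrt2$. The activation is $(\varphi_t,1)$.

**Layer 2** maps $(u,x_0)$ to $x_0+\theta(u-\mathbb Eu)\in L^2(\Omega)$. It has norm one. Its nonnegative part is $\theta u$, and the remainder has Frobenius norm at most $\sqrt2$. The activation is $1+\theta\bar\varphi_t$.

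**Each of the next $L$ layers** maps the current space $L^2(\Omega')$ to $L^2(\Omega'\times\Omega')$ by

$$u\mapsto a\,u(\omega)+b\,u(\omega')-(\nu-1)\,\mathbb Eu .$$

This map fixes constants. It sends mean-zero functions to mean-zero functions of the same norm, so it is an isometry. The first two terms form a nonnegative operator of norm $\nu$. The last term has Frobenius norm $\nu-1$.

If the ReLUs in these $L$ layers were omitted, the result would be $1+\theta S_t$, where

$$S_t=\sum_{i=1}^{2^L}c_i\,\bar\varphi_t(\omega_i),\qquad\sum_ic_i^2=1,\qquad0<c_i\le a^L,$$

and the $\omega_i$ are independent points of $\Omega$. Define also $R_t=\sum_ic_i\chi_t(\omega_i)$. For $t\in Y$, let $\xi_t=\operatorname{sign}(\sqrt\mu R_t+g_t)$, where the $g_t$ are independent standard Gaussians. The vector $\xi=(\xi_t)_{t\in Y}$ takes finitely many values.

**Layer $l-1$** maps $u$ to $(\mathbb E[u\mid\xi]-\mathbb Eu,\;\mathbb Eu)\in L^2(\xi)\oplus\mathbb R$. It has norm one. Its nonnegative part is $(\mathbb E[u\mid\xi],0)$, which also has norm one. The remainder has Frobenius norm $\sqrt2$.

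**Layer $l$** maps $(u,x_0)$ to the scores $(\mathbb Eu-\theta\mu^{3/2}x_0/8,\;0)$. Its Frobenius norm is at most $\sqrt2$.

All the norm conditions of the theorem therefore hold.

### A.2.2 The Margins

Consider a sum $S$ of independent mean-zero variables bounded by one, with coefficients whose squares sum to one. It satisfies $\mathbb ES^4\le3$. Since $\max(0,-1-x)\le x^2/4$, applying the ReLU to $1+\theta S$ changes it by at most $\theta^2/2$ in $L^2$.

The $L$ middle layers are nonexpansive, so their ReLUs cause a total change of at most $L\theta^2/2$. The last two layers are together $\sqrt2$-Lipschitz. Put $I_t=\mathbb E\,|\mathbb E[S_t\mid\xi]|$. Since $\mathbb ES_t=0$, the positive part of $\mathbb E[S_t\mid\xi]$ has mean $I_t/2$. Hence

$$\Big|\operatorname{mar}_w(t)-\theta\Big(\frac{I_t}2-\frac{\mu^{3/2}}8\Big)\Big|\le L\theta^2=0.01\,\theta\mu^{3/2}. \tag{13}$$

**Inputs in the sample.** Let $t\in Y$. For a standard Gaussian $g$,

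$$\big|\mathbb E\operatorname{sign}(x+g)-\sqrt{2/\pi}\,x\big|\le\sqrt{2/\pi}\,|x|^3/6 .$$

By (12), $\mathbb ES_tR_t=\mu$. By Hölder's inequality, $\mathbb E|S_t||R_t|^3\le3$. Therefore

$$I_t\ge\mathbb ES_t\xi_t\ge\sqrt{2/\pi}\,\big(\mu^{3/2}-\mu^{3/2}/2\big)\ge0.39\,\mu^{3/2}.$$

**Inputs outside the sample.** Let $t\notin Y$, and let $F$ be any function of $\xi$ with $|F|\le1$. Fix $i$ and condition on all $\omega_{i'}$ with $i'\ne i$. Then $F(\xi)$ is a bounded function of the Gaussian vector $(g_{t'})_{t'\in Y}$ shifted by

$$v(\omega_i)=\sqrt\mu\,c_i\,\big(\chi_{t'}(\omega_i)\big)_{t'\in Y}.$$

A shift by $v$ has likelihood ratio $\exp(\langle g,v\rangle-|v|^2/2)$. The Cauchy–Schwarz inequality gives

$$\big|\mathbb E[\bar\varphi_t(\omega_i)F(\xi)]\big|^2\le\mathbb E_{\omega,\omega'}\big[\bar\varphi_t(\omega)\bar\varphi_t(\omega')\,e^x\big],\qquad x=\langle v(\omega),v(\omega')\rangle,$$

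where $\omega,\omega'$ are independent.

By (11), $Da^{2L}\le\mu/100$. Thus $|x|\le1$, and so $|e^x-1-x|\le x^2$. The constant term contributes zero because $\mathbb E\bar\varphi_t=0$. The linear term contributes zero by (12), because $t\notin Y$. Again by (12), $\mathbb Ex^2\le\mu^2c_i^4D$.

Summing over $i$ with weights $c_i$ and maximizing over $F$, we obtain

$$I_t\le\mu\sqrt D\sum_ic_i^3\le\mu\sqrt D\,a^L\le0.1\,\mu^{3/2}.$$

**Conclusion.** By (13), the margin is negative outside $Y$. On $Y$, it is at least $0.06\,\theta\mu^{3/2}\ge c\,l^{-7}$. Dividing the features by $\sqrt{q+1}$ gives $B=1$ and leaves a margin greater than $c\,l^{-8}$ on $Y$. For small enough $c$ in the theorem, $|Y|\le m\le D/2$. Hence $L_{\mathcal S,\gamma}=0$ and $L_{\mathcal D,0}\ge\frac12$. $\square$
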